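# Universality of Affine Programs for Data Movement Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Data movement, more than arithmetic, limits the speed and energy efficiency of most computations. Tools such as IOLB derive parametric lower bounds on it for any affine program, and one would like such bounds to be tight. We determine which data movement complexities affine programs can have. For programs with one size parameter, and not counting the first load of each input, they are exactly the complexities of logspace-uniform computation graphs of bounded in-degree, up to an additive constant in the cache size $S$. This holds with or without recomputation.

Three further results locate the limits of automation. (1) Without recomputation, a real $b>0$ occurs in the optimal operational intensity $S^{b+o(1)}$ of a program of loop depth two if and only if it is the limit of a computable sequence. Here the problem sizes are powers of a fixed base, and $S$ is at most a small power of the size. (2) Without recomputation, no algorithm can tell zero data movement from growth of a prescribed polynomial order, even for fully parallel two-stage programs. (3) With recomputation, every recurrence-free affine program with rectangular loops and reorderable reductions has a computable parametric bound, which tiling attains up to constant factors in loads and cache size.

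## 1 Introduction

Fetching a word from memory takes far more time and energy than operating on it. The number of words that a computation fetches depends on the order of its operations and on the size $S$ of the cache. It is usually summarized by the *operational intensity* (OI), the number of operations per word moved. For classical matrix multiplication, the best OI is $\Theta(\sqrt S)$.

Olivry, Langou, Pouchet, Sadayappan and Rastello [1] showed that a compiler can derive such limits. Their tool IOLB reads an affine program and returns a formula that bounds the loads of every schedule in which each value is computed once. On the PolyBench suite, the leading terms are monomials with rational exponents, and many are tight. Later work narrowed other gaps by adding proof rules [2, 3]. Affine programs look much more regular than general computations, so one may hope that this process ends with a tool that is always tight. This raises the question: **Which data movement complexities can affine programs have, and when can a tool find them?**

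Our main result, Theorem 4.1, is that being affine restricts data movement no more than being logspace-uniform. Every uniform family of computation graphs of bounded in-degree is simulated by an affine program that needs the same number of reloads, up to a constant number of extra cache words. The converse also holds. For example, some affine program has the data movement complexity of Strassen's algorithm, with its transcendental exponents.

This simulation adds polynomially many operations, so it does not preserve the OI. A second construction treats the OI itself, without recomputation and for sizes that are powers of a fixed base. The positive exponents that occur are exactly the limit-computable reals (Theorem 5.1). In particular, there is one fixed program on which every sound proof system misses the optimal OI by a power of $S$.

One might attribute these results to long chains of dependences. However, without recomputation a similar simulation works for fully parallel programs whose dependence paths have length one (Theorem 6.2). There the obstacle is the ban on recomputation, which [1] adopts in order to combine bounds across statements. Once the ban is lifted, programs without recurrences, with rectangular loops and reorderable reductions, have computable bounds that are tight up to constant factors in loads and cache size (Theorem 7.3).

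| Programs | Without recomputation | With recomputation |
|---|---|---|
| Arbitrary affine | Simulate all uniform CDAGs | Simulate all uniform CDAGs |
| Feed-forward (Def. 7.1) | Simulate all uniform undirected graphs | Computable tight bounds |

The programs built for the negative results are artificial. They limit tools that accept a whole class of programs, and they do not affect the validity of any bound in [1].

Sec. 2 outlines the ideas and Sec. 3 fixes the model. Sec. 4 gives the simulation, and Sec. 5 characterizes the exponents of the OI. Sec. 6 treats fully parallel programs, and Sec. 7 treats recomputation. Related work and conclusions follow in Secs. 8 and 9.

## 2 Overview of Approach

**Elementary example.** Consider the following program.

```
for (a = 1; a <= N; a++)
  for (b = 1; b <= N; b++)
    if      (a > b) E[a][b] = E[a-b][b];
    else if (a < b) E[a][b] = E[a][b-a];
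    else            E[a][b] = A[a];
```

Every subscript and every test is affine, yet `E[a][b]` is a copy of `A[gcd(a,b)]`. A dependence path thus carries out a computation on indices, and a statement that reads `E[a][b]` in effect makes a non-affine access. Following such a path takes two cache words and no loads, however long it is.

**General approach.** To turn this observation into exact statements, we:

1. replace Euclid's algorithm by an arbitrary small-space computation, and make its steps injective, so that the copies form disjoint paths (Lemma 3.4);
2. give each operand of each simulated operation its own path, and execute all the other paths at no cost (Theorem 4.1);
3. run the computation on the digits of a loop index, so that it controls a sizable share of all operations (Theorem 5.1);
4. use the ban on recomputation, which ties together two operations that read the same value, to replace directed paths by undirected ones (Theorem 6.2).

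Recomputation removes the ties used in step 4. A program without recurrences can then be unfolded into a tree, and an entropy argument extracts a tiling from any schedule (Lemma 7.5).

## 3 Foundations

### 3.1 Programs and I/O complexity

Write $[N]=\{0,\dots,N-1\}$ and $x^+=\max(x,0)$.

An *affine program* consists of loops, conditionals and array assignments. Its bounds, tests and subscripts are affine in the loop indices and parameters, with integer division by constants allowed. Assignments apply uninterpreted functions. Until Sec. 7 there is one parameter $N$, assumed to exceed a constant that depends on the program.

The *CDAG* $P_N$ of a program $P$ has a vertex for each input cell and for each executed assignment. Its edges are the flow dependences. We use the red-white pebble game of [1], a variant of the game of Hong and Kung [4].

**Definition 3.1 (I/O complexity).** Initially the inputs of a CDAG $G$ are white. At most $S$ vertices may be red at any time. There are three moves.

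- *Load:* make a white vertex red.
- *Compute:* make a non-white vertex red and white, provided that all its predecessors are red.
- *Discard:* remove a red pebble.

The *I/O complexity* $Q(G,S)$ is the least number of loads needed to make all vertices white, or $\infty$ if this is impossible. Its variant *with recomputation*, $Q^{\rm re}(G,S)$, allows Compute on any non-input vertex.

Each input that has a successor must be loaded at least once. Subtracting the number of these inputs from $Q$ and $Q^{\rm re}$ gives the *reload complexities* $R$ and $R^{\rm re}$.

All four quantities are additive over disjoint unions, because a game restricts to each component and games can be concatenated. The optimal OI is the number of operations divided by $Q$.

### 3.2 Uniform families and limit-computable numbers

A function of $N$ and of a fixed number of integers of size $N^{O(1)}$ is *logspace* if it can be computed with $O(\log N)$ bits of work space.

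**Definition 3.2 (Uniform family).** A family $(G_N)$ of CDAGs is *uniform* if there are constants $m$, $k$ and $\Delta\ge1$ such that:

1. the inputs are indexed by $[N]^m$ and the operations by $[N]^k$;
2. the lexicographic order of the operations is a topological order;
3. each operation has at most $\Delta$ operands, and its $p$-th operand, or the absence of one, is a logspace function of its index.

Unneeded indices may be filled with isolated vertices, which cost nothing.

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required. The sequence can be made logspace: run the algorithm that enumerates it for $\log N$ steps and keep the last term printed.

### 3.3 Routers

A *box* is a product of intervals whose endpoints have the form $c$ or $N-c$, with $c$ constant. Finite unions of boxes are closed under constant translations and under Boolean operations inside $[N]^r$.

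**Definition 3.3 (Router).** Let $\Sigma$ be a finite set of states. A *router* is an injective partial map $\pi$ on the configurations $\Sigma\times[N]^r$. It consists of finitely many pieces $(\sigma,x)\mapsto(\sigma',x+d)$, where $x$ ranges over a box and $d$ is constant. The list of pieces does not depend on $N$.

The next lemma uses the tree-walking technique of Sipser [5] and of Lange, McKenzie and Tapp [6].

**Lemma 3.4.** Let $\Lambda$ be finite and let $F_N:[N]^k\to\Lambda\times[N]^l$ be logspace. There is a router with states $\mathsf{start}$ and $\mathsf{end}_\lambda$, for $\lambda\in\Lambda$, such that:

1. no configuration $(\mathsf{start},x,0)$ has a preimage, and $\pi$ is undefined in the states $\mathsf{end}_\lambda$;
2. iterating $\pi$ from $(\mathsf{start},x,0)$ leads to $(\mathsf{end}_\lambda,x,y,0)$, where $(\lambda,y)=F_N(x)$.

*Proof.* A logspace function can be computed by a deterministic machine with a fixed number of counters in $[N]$, which it increments, decrements, and tests for $0$ and $N-1$. This is the standard simulation [7]: a fixed group of counters holds a number of size $N^{O(1)}$, and two such numbers hold the two halves of a work tape. We make the machine preserve $x$ and clear its work counters before halting.

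Its transition map is a union of pieces $\delta_1,\dots,\delta_q$ with disjoint domains. Each piece is a translation on a box, so each is injective. For a configuration $c$ and $1\le j\le q$, define
$$
\pi(c,j-1)=\begin{cases}(\delta_j^{-1}(c),0)&\text{if }\delta_j^{-1}(c)\text{ exists},\\ (c,j)&\text{otherwise},\end{cases}
\qquad
\pi(c,q)=(\delta_j(c),j)\quad\text{if }c\in\operatorname{dom}\delta_j .
$$
The second component becomes part of the state.

The map $\pi$ is injective. The only possible preimage of $(c,0)$ is $(\delta_j(c),j-1)$, where $\delta_j$ is the piece that applies to $c$. For $j\ge1$, the preimage of $(c,j)$ is $(\delta_j^{-1}(c),q)$ if this exists, and $(c,j-1)$ otherwise.

Suppose that the run from an initial configuration $c_0$ halts at $h$. The configurations leading to $h$ form a finite tree, and $\pi$ traverses it in depth-first order from $(h,0)$ to $(h,q)$. So the orbit of $(c_0,0)$ ends at $(h,q)$. Since $h$ records $x$, the tree contains no other initial configuration. We may therefore delete all transitions into the configurations $(c_0,0)$. ∎

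## 4 Simulation of Uniform CDAGs

### 4.1 The universality theorem

**Theorem 4.1.**

(a) Let $(G_N)$ be a uniform family with constants $m,k,\Delta$. There is an affine program $P$ with $N^m$ inputs such that, for all large $N$ and all $S$,
$$R(P_N,S+\Delta+1)\ \le\ R(G_N,S)\ \le\ R(P_N,S).$$
The same inequalities hold for $R^{\rm re}$.

(b) Conversely, the CDAGs of any one-parameter affine program, padded with isolated vertices, form a uniform family.

*Proof.* (b) A statement instance has a timestamp made of a fixed number of integers of size $O(N)$. Encode these timestamps in $[N]^k$, preserving their order, and encode the input cells in $[N]^m$. An operand is the last earlier instance that wrote the cell being read, or the input cell if there is none. It is found in logarithmic space by enumerating the earlier instances.

(a) For $1\le p\le\Delta$, let $\pi_p$ be a router for the function that maps an operation to its $p$-th operand. Its end states say whether the answer is an operation, an input or nothing. Let $T=N^{r+1}-1$, where $r$ is the largest number of counters in these routers. For large $N$, $T$ exceeds the number of configurations of each router. The program is:

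```
for v in [N]^k, in lexicographic order:
  for p = 1..Δ, for s = 0..T, for each configuration c of π_p:
    if c is in an end state naming an operation u < v:
      E_p[v,s,c] = V[u]
    else if c is in an end state naming an input u:
      E_p[v,s,c] = In[u]
    else if s > 0 and π_p(c) is defined:
      E_p[v,s,c] = E_p[v,s-1,π_p(c)]
    else:
      E_p[v,s,c] = 0
  V[v] = f(E_1[v,T,(start,v,0)], ..., E_Δ[v,T,(start,v,0)])
```

The clock $s$ stands for $r+1$ nested loops, on which $s\mapsto s-1$ is piecewise affine. The index $u$ is a tuple of counters of $c$. Hence the program is affine.

Each $E$-vertex has at most one predecessor. It also has at most one successor, because $\pi_p$ is injective and $V[v]$ reads only the last clock value. The $E$-vertices therefore form disjoint paths, which we call *wires*.

A wire leaves from some $V[u]$, from some $\mathit{In}[u]$, or from a constant. Call it *useful* if it enters some $V[v]$, and *dead* otherwise. By Lemma 3.4, the $p$-th useful wire of $V[v]$ leaves from the $p$-th operand of $v$, or from a constant if that operand is absent.

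*First inequality.* Take an optimal game on $G_N$. We may assume that it never loads an input without successors. A wire can be traversed with two spare red pebbles and no loads.

Begin by traversing all dead wires that leave from constants. Next load each input that has no successor in $G_N$, traverse its wires, and discard it. These are first loads, so they do not count in $R$.

Then follow the given game. When a vertex $u$ first becomes red, traverse all dead wires that leave it. To compute $v$, traverse its $\Delta$ useful wires, keeping the last vertex of each red. Then compute $V[v]$ and discard those vertices. This needs at most $\Delta+1$ extra pebbles and no extra loads. If $v$ is recomputed, its useful wires are traversed again.

*Second inequality.* Take a game on $P_N$. The *class* of a vertex $u$ of $G_N$ consists of $V[u]$ or $\mathit{In}[u]$, together with all the wires that leave it. Classes are disjoint. Keep $u$ red exactly when its class contains a red vertex.

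Computing a wire vertex changes nothing, since either it lies in no class or its predecessor is a red member of the same class. A load in the class of $u$ can occur only when $u$ is white, and it causes at most one load of $u$. When $V[v]$ is computed, the classes of all operands of $v$ contain red vertices, so $v$ can be computed.

This is a valid game on $G_N$, and it recomputes only if the given game does. Finally, omit all loads of inputs that have no successor in $G_N$. Each of these was loaded at least once in $P_N$, and the inequality follows. ∎

**Example.** Let $G_N$ be the CDAG of Strassen's algorithm on $n\times n$ matrices, where $n$ is the largest power of two not exceeding $N/2$. Listing it level by level makes it uniform, with $m=2$. Put $\omega=\log_27$. For $S\le N$ above a fixed constant, its I/O complexity is $\Theta(N^\omega/S^{\omega/2-1})$, both without recomputation [8] and with it [9]. By Theorem 4.1, the same holds for an affine program.

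### 4.2 Scaling constants

The asymptotic formulas of [1] are stated for $N,S\to\infty$ with $S=o(N)$. Since the simulation loses no multiplicative factor, it identifies the constants that can occur in this regime.

**Corollary 4.2.** Let $a,b$ be rationals with $b>0$ and $a>b+2$, and let $\gamma>0$ be real. Some affine program satisfies $Q(P_N,S)\sim\gamma N^a/S^b$ in this regime if and only if $\gamma$ is limit-computable. The same holds for $Q^{\rm re}$.

*Proof.* The value $Q(P_N,S)$ is computable, because the game is finite. Taking $S=\lfloor\sqrt N\rfloor$ shows that $\gamma$ must be limit-computable.

For the converse we use the reduce-and-broadcast pattern of [1, Example 2]. The CDAG $H(L,w)$ has inputs $x_{0,1},\dots,x_{0,L}$ and operations
$$\sigma_{t,j}=\sigma_{t,j-1}+x_{t,j}\quad(0\le t\le w),\qquad x_{t+1,j}=x_{t,j}+\sigma_{t,L}\quad(0\le t<w),$$
where the operand $\sigma_{t,0}$ is omitted.

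All inputs are loaded before $\sigma_{0,L}$ is first computed. Between the first computations of $\sigma_{t,L}$ and $\sigma_{t+1,L}$, every $x_{t+1,j}$ is computed. A column $(x_{t,j})_t$ with no red vertex can gain one only by a load. So at least $w(L-S)^+$ reloads are needed, even with recomputation. Conversely, work row by row and keep the current values of up to $S-5$ columns in the cache. This takes at most $w(L-S+5)^+$ reloads.

Let $\gamma_N\to\gamma$ be a logspace sequence of positive rationals. For $1\le L\le N$, compute in logarithmic space an integer $w_L\ge0$ within $1$ of $\gamma_N\,b(b+1)N^aL^{-b-2}$. The disjoint union of the $H(L,w_L)$ is uniform, with $m=\Delta=2$. Theorem 4.1 gives a program whose reload complexity, in both models, lies between $g(S)$ and $g(S-8)$, where
$$g(S)=\sum_{L\le N}w_L(L-S)^+=(1+o(1))\,\gamma N^aS^{-b}+O(N^2).$$
Here we used $\int_S^\infty(L-S)L^{-b-2}\,dL=S^{-b}/(b(b+1))$. The error term and the $N^2$ first loads are negligible because $a>b+2$. ∎

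## 5 Exponents of the Operational Intensity

In Sec. 4 almost all operations lie on dead wires. We now characterize the exponents when loads are measured against the full operation count. There is no recomputation in this section.

**Theorem 5.1.** For a real $b>0$, the following are equivalent.

1. The number $b$ is limit-computable.
2. There are an integer $B\ge2$, a rational $\varepsilon>0$, and an affine program $P$ of loop depth two with $\Theta(N^2)$ operations, such that
$$Q(P_N,S)=N^2/S^{\,b+o(1)}$$
as $S\to\infty$, uniformly over the powers $N$ of $B$ with $S\le N^\varepsilon$.

*Proof.* Statement 2 implies statement 1 by taking $S=\lfloor N^\varepsilon\rfloor$. Assume statement 1.

*The machine.* Choose an integer $\beta$ so large that, with $B=4\beta+1$,
$$\theta=\frac{\log B}{(1+b)\log\beta}<1 .$$
We use a deterministic Turing machine with $B$ tape symbols. One symbol is a marker $\#$. The others, which include a blank $0$, are pairs made of a base-$\beta$ digit and one of four scratch symbols.

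From its start state, which it never re-enters, the machine checks without writing that the tape reads $\#0^m\#$ from the head onward, for some $m\ge1$. If the check fails, it has no move. Otherwise it works between the markers, never writing or erasing one.

On the scratch track it computes, in time polynomial in $m$, an integer $k_m\le m$ with $k_m/m\to\theta$. This is possible because $\theta$ is limit-computable. It then counts through all $k_m$-digit numbers in base $\beta$ and halts in a final state. The number of configurations in this run is
$$L_m=\beta^{k_m}m^{O(1)}=B^{\,m/(1+b)+o(m)}. \tag{1}$$

We let the state record the direction of the last move. Then any configuration on a run from the start state determines the initial configuration of that run. Indeed, the markers locate the initial head position, the cells between them were blank, and the other cells are unchanged.

*The program.* Let $N=B^{n-1}$. Encode a circular tape of $n$ cells as an integer in $[BN]$, with the scanned cell as the lowest digit. For $y\in[N]$ and digits $d,d'$, writing and the two head moves are the maps
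$$By+d\mapsto By+d',\qquad By+d\mapsto y+dN,\qquad y+dN\mapsto By+d .$$
So there are $\Theta(N)$ configurations, and the transition map $\delta$ has finitely many injective affine pieces.

Form a forest of bounded degree on the pairs $(t,c)$, where $t\in[N]$ and $c$ is a configuration. The parent of $(t,c)$ is $(t+1,\delta(c))$ when this pair exists. The program has three double loops over $(t,c)$.

1. With $t$ increasing, $F[t,c]$ is computed from the $F$-values of the children.
2. With $t$ decreasing, $D[t,c]$ is computed from $F[t,c]$ if $c$ is final. Otherwise it is computed from the $D$-value of the parent, if there is one.
3. With $t$ increasing, $Y[t,c]$ is computed from $F[t,c]$ and the $Y$-values of the children. If $c$ is in the start state, it also reads $D[t,c]$.

There are no inputs, and the CDAG is a disjoint union over the trees of the forest. A tree contains at most one node in the start state, because runs from different initial configurations never meet and no such run repeats a configuration.

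Call a tree *complete of type $m$* if it contains an entire run on $\#0^m\#$. This run is a path of $L_m$ nodes from the start node to the root. There are at most $N^2B^{-m}$ such trees. There are $\Omega(N^2B^{-m})$ of them if $m\le n-2$ and $L_m\le N/2$.

*Lower bound.* In a complete tree, consider the moment when $D$ is computed at the root. All $F$-values on the path have been computed, and no $Y$-value on the path has. Each of these $L_m$ values of $F$ is needed again, so at least $L_m-S$ loads follow.

Let $m$ be least with $L_m\ge2S$. By (1), $B^m=S^{1+b+o(1)}$ and $L_m=S^{1+o(1)}$. Fix a rational $\varepsilon<1/(1+b)$. For large $S\le N^\varepsilon$ we have $m\le n-2$ and $L_m\le N/2$. Hence
$$Q=\Omega(N^2B^{-m}S)=N^2S^{-b-o(1)}.$$

*Upper bound.* Let $K=\lceil S^{b+1}\rceil$. In a bounded-degree tree with $z$ nodes, removing at most $z/K$ edges leaves pieces of size $O(K)$. A bottom-up pass through a piece needs $O(\log K)$ red pebbles if the largest child is visited first [10]. The same holds for a top-down pass if the largest child is visited last. Loading the values on the removed edges, we can make either pass through the whole tree with $O(\log S)$ pebbles and $O(z/K)$ loads.

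There are three cases.

- If the root is not final, make the $D$-pass and keep the $D$-value of the start node, if any. Then compute $F$ and $Y$ in one joint pass.
- If the root is final and there is no start node, make the joint pass and then the $D$-pass.
- If the tree is complete, make the joint pass on each subtree hanging off the path. Then compute $F$ along the path, make the $D$-pass, and compute $Y$ along the path.

In the last case, $O(L_m)$ values wait between phases. For a small constant $\kappa$, keep them in the cache if $L_m\le\kappa S$, and reload them otherwise. Altogether,
$$Q=O(N^2/K)+O\Big(N^2\sum_{m:\,L_m>\kappa S}B^{-m}L_m\Big).$$
By (1), the terms of the sum are $B^{-mb/(1+b)+o(m)}$, and its first index satisfies $B^m=S^{1+b+o(1)}$. Thus $Q\le N^2S^{-b+o(1)}$. ∎

A lower bound tool can be regarded as a proof system, and so can a compiler that certifies the cost of its schedules.

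**Corollary 5.2.** There is one program as in Theorem 5.1, with exponent $b$, that has the following property in the regime of that theorem. For every sound proof system with computably enumerable theorems, there is $\eta>0$ such that the system proves:

- no bound $\mathrm{OI}=O(S^q)$ with rational $q<b+\eta$;
- no bound $\mathrm{OI}=\Omega(S^q)$ with rational $q>b-\eta$.

*Proof.* Some limit-computable $b>0$ is neither the infimum nor the supremum of a computably enumerable set of rationals [11]. Take its program. The exponents of the provable upper bounds form an enumerable subset of $[b,\infty)$, so they stay away from $b$. The argument for lower bounds is symmetric. ∎

## 6 Fully Parallel Programs

**Definition 6.1 (Two-stage program).** A *two-stage program* is a sequence of rectangular loop nests without conditionals. The first stage fills some arrays by statements that read no array. Each statement of the second stage reads two first-stage cells, and its result is never read. Every subscript is a constant, $N$ minus a constant, or a loop index plus a constant.

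All loops of such a program are parallel, and its dependence relation is already transitively closed.

For a simple graph $\Gamma$, let $\mathcal D(\Gamma)$ be the CDAG without inputs that has a source for each vertex and a sink for each edge. The operands of a sink are the two ends of its edge. The CDAG of a two-stage program has this form, with multiple edges and loops allowed.

**Theorem 6.2.** Let $\Gamma_N$ be simple graphs on $[N]^k$ with logspace adjacency. There is a two-stage program $P$ such that, for all large $N$ and all $S$,
$$Q(P_N,S+4)\ \le\ Q(\mathcal D(\Gamma_N),S)\ \le\ Q(P_N,S).$$

*Proof.* Take a router $\pi$ that answers "yes" on $(u,v)$ exactly when $u<v$ and $uv$ is an edge. The first stage fills $A[u]$ for $u\in[N]^k$, and $C[c]$ for every configuration $c$. The second stage has one operation for each of the pairs
$$\{A[u],\,C[\mathsf{start},u,v,0]\},\qquad\{C[c],\,C[\pi(c)]\},\qquad\{C[\mathsf{end}_{\rm yes},u,v,0],\,A[v]\}.$$
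Each piece of $\pi$ gives one rectangular loop nest.

The orbits of $\pi$ are paths and cycles. By Lemma 3.4, an orbit is joined to $A$ only at its ends, and it is joined at both ends exactly when it represents an edge of $\Gamma_N$. So $P_N=\mathcal D(\Gamma')$, where $\Gamma'$ is a subdivision of $\Gamma_N$ together with pendant paths and isolated paths and cycles.

*First inequality.* A path or cycle can be executed with four spare pebbles and no loads. Execute the isolated components first, and then follow a game on $\mathcal D(\Gamma_N)$. When it computes $u$, compute $A[u]$ and execute the pendant paths there. When it computes the sink of $uv$, execute the subdivided edge.

*Second inequality.* Take a game on $P_N$. A subdivided edge is *unfinished* while one of its sinks has not been computed. The *territory* of $u$ consists of $A[u]$ and, on each unfinished edge at $u$, the cells joined to $A[u]$ along that edge by computed sinks. Territories are disjoint. Keep $u$ red exactly when its territory contains a red vertex.

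A territory grows only when a sink next to one of its red members is computed. All its members other than $A[u]$ are already white and cannot be recomputed. So $u$ becomes red only when $A[u]$ is computed or when a member of its territory is loaded.

When the last sink of a subdivided edge $uv$ is computed, both territories contain red vertices. We use the pebble of that sink to compute the sink of $uv$. This is a valid game on $\mathcal D(\Gamma_N)$ with no more loads. ∎

**Corollary 6.3.** Fix $k\ge1$. No algorithm distinguishes between two-stage programs of the following two kinds, where $N$ is large:

- $Q(P_N,S)=0$ for all $S\ge5$;
- $Q(P_N,S)=\Omega(N^{2k}/S)$ for $S\le N^k/4$.

*Proof.* Given a Turing machine, let $\Gamma_N$ be the complete graph on $L=N^k$ vertices if the machine halts within $\log N$ steps, and edgeless otherwise. The construction in Theorem 6.2 is effective, and the edgeless graph needs no loads.

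For the complete graph, charge each edge to the latest move, before its sink is computed, that made one of its ends red. There are at most $L+Q$ such moves, and each is charged at most $S$ times. Hence $Q\ge L(L-1)/(2S)-L$. An algorithm would therefore decide the halting problem. ∎

## 7 Feed-Forward Programs with Recomputation

### 7.1 The class and the bound

**Definition 7.1 (Feed-forward program).** A *feed-forward program* is a finite list of array definitions
$$T[x]=\bigoplus_{y\in Y}f\big(x,y,T_1[\psi_1(x,y)],\dots,T_k[\psi_k(x,y)]\big).$$
Each $T_j$ is an input or an earlier array, and each $\psi_j$ is an arbitrary integer affine map. The range $Y$ is a nonempty product of integer intervals, and $\oplus$ is associative and commutative. Some defined arrays are *requested* on products of intervals. Other entries are evaluated only where needed.

This class contains the two-stage programs. The interval lengths and the constant terms of the subscripts are arbitrary parameters. The constants in this section do not depend on them.

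We extend the game so that reductions can be reordered. A *word* is an input entry, or the sum of a set of terms of one entry. One may evaluate a term whose complete operands are in the cache, or add two cached words of the same entry that have disjoint sets of terms. One may also discard a word, or load an input or any word created earlier. Now $Q^{\rm re}(S)$ is the least number of loads needed to complete every requested entry.

**Unfolding.** Suppose first that one array is requested. Unfold the definitions into a tree. Its root represents the request, and the only child of the root is the requested array. The children of an array are its operands, with a separate node for each occurrence.

The loops of the root enumerate the requested entries, and we call each such request a term of the root. The loops of any other node are its reduction loops. After shifting, all the loops together range over
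$$\Omega=[N_1]\times\dots\times[N_D].$$
A point $X\in\Omega$ selects an entry $\alpha_v(X)$ at each non-root node $v$, and a term at each non-input node. Each $\alpha_v$ is affine, with a fixed linear part.

**Shapes.** A *shape* $U$ consists of an orthonormal basis $u_1,\dots,u_D$ of $\mathbb R^D$ and lengths $\ell_1\ge\dots\ge\ell_D\ge1$. For $t\ge0$, put
$$U_t=\operatorname{span}\{u_j:\ell_j>e^t\},\qquad \mathcal B(U)=\Big\{\sum_j x_ju_j:|x_j|\le\ell_j\Big\},\qquad |U|=\prod_j\ell_j .$$
Every non-increasing, right-continuous family of subspaces that is eventually zero comes from a shape. For an affine map $\alpha$, acting on subspaces by its linear part, define the *footprint*
$$\|\alpha\|_U=\exp\int_0^\infty\dim\alpha(U_t)\,dt .$$
For a set $J$ of loops, let $C^J_t=\operatorname{span}\{e_i:i\in J,\ N_i>e^t\}$. Write $C_t$ when $J$ contains all the loops.

**Definition 7.2 (Plan).** A *plan* declares some non-root, non-input nodes to be *stored*. Cutting the edges above them splits the non-input nodes into *groups*. For a group $g$:

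- $J(g)$ is the set of loops of its nodes other than the top node;
- $\partial g$ consists of the inputs and stored nodes that $g$ reads, and of its top node if that node is stored.

The plan gives each group a shape $U^g$ such that
$$C_t^{J(g)}\subseteq U^g_t\subseteq C_t\quad(t\ge0),\qquad \|\alpha_v\|_{U^g}\le S\quad(v\in\partial g).$$
Define
$$\Phi(S)=\inf_{\text{plans}}\ \sum_g\frac{|\Omega|}{|U^g|}\sum_{v\in\partial g}\|\alpha_v\|_{U^g}.$$
When several arrays are requested, add their values of $\Phi$.

A plan exists for every $S\ge1$: store everything and take all lengths equal to $1$.

**Theorem 7.3.** For every feed-forward program there is a constant $c$ such that, for all parameter values and all $S\ge1$,
$$\Phi(cS)\le c\,Q^{\rm re}(S)\qquad\text{and}\qquad Q^{\rm re}(cS)\le c\,\Phi(S).$$
The upper bound is attained by fused parallelepiped tilings. From the program one can compute a piecewise monomial function of $N_1,\dots,N_D,S$, with rational exponents, that equals $\Phi$ up to a constant factor.

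### 7.2 Two lemmas on shapes

**Lemma 7.4.** Let $\alpha$ be linear, and let $U'$ be a shape in its target space with $\alpha(U_t)\subseteq U'_t$ for all $t$. Then $\alpha\mathcal B(U)\subseteq\kappa\,\mathcal B(U')$, where $\kappa$ depends only on $\alpha$.

*Proof.* The vector $\alpha u_j$ lies in the span of the basis vectors of $U'$ whose lengths are at least $\ell_j$. So $\ell_j\alpha u_j\in\|\alpha\|_{\rm op}\,\mathcal B(U')$. Sum over $j$. ∎

The next lemma applies the Harder–Narasimhan construction [12] to conditional entropy. Logarithms are natural.

**Lemma 7.5.** Let $X$ be uniform on a set $E\subseteq\Omega$ with $|E|\ge e^{-\lambda}|\Omega|$. Let $Z$ be a function of $X$ that does not depend on the coordinates in $J$. There is a shape $U$ with $C_t^J\subseteq U_t\subseteq C_t$ such that, for every affine $\alpha$,
$$\log|U|\ge H(X\mid Z),\qquad \log\|\alpha\|_U\le H(\alpha X\mid Z)+D\lambda .$$

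*Proof.* For a subspace $V$, put $h(V)=H(X\mid X\bmod V,\,Z)$. The function $h$ is non-decreasing, takes finitely many values, and vanishes at $0$. Submodularity of entropy gives
$$h(V)+h(V')\le h(V+V')+h(V\cap V'). \tag{2}$$
For a subspace $K$ and $t\ge0$, let $W^K_t$ maximize $h(V)-t\dim V$ over $V\subseteq K$, with the least possible dimension. Write $W_t$ when $K=\mathbb R^D$.

We claim that
$$W^K_{t'}\subseteq W_t\qquad(t'\ge t). \tag{3}$$
Suppose not. Put $V=W^K_{t'}$ and $d=\dim V-\dim(V\cap W_t)>0$. Minimality gives $h(V)-h(V\cap W_t)>t'd$. By (2), $h(W_t+V)-h(W_t)>td$, which contradicts the choice of $W_t$.

So $W_t$ is unique and non-increasing. It is right-continuous, because for $t'$ slightly larger than $t$ the maximizers are the maximizers at $t$ of least dimension.

The maximum that defines $W^K_t$ is piecewise linear in $t$, with slope $-\dim W^K_t$. It equals $h(K)$ at $t=0$ and is eventually zero. Hence, by (3),
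$$h(K)=\int_0^\infty\dim W^K_t\,dt\le\int_0^\infty\dim(K\cap W_t)\,dt .$$
Taking $K=\mathbb R^D$ gives $\log|W|=H(X\mid Z)$. Taking $K=\ker\alpha$ then gives $\log\|\alpha\|_W\le H(\alpha X\mid Z)$.

Next we show that $W_t\subseteq C_t$. For any $V$, put $d=\dim V-\dim(V\cap C_t)$. Given $X\bmod V$, some $d$ coordinates with $N_i\le e^t$ determine $X\bmod(V\cap C_t)$. Thus $h(V)-h(V\cap C_t)\le td$, and the least maximizer lies in $C_t$.

For $i\in J$, the coordinates other than $i$ determine $Z$. Therefore
$$h(\mathbb Re_i)\ge\log|E|-\log(|\Omega|/N_i)\ge\log N_i-\lambda .$$
By (3) with $K=\mathbb Re_i$, we have $e_i\in W_t$ for $t<\log N_i-\lambda$.

Finally put $U_t=W_{t-\lambda}\cap C_t$, where $W_s=\mathbb R^D$ for $s<0$. Then $U_t$ contains both $W_t$ and $C^J_t$, and $\|\alpha\|_U\le e^{D\lambda}\|\alpha\|_W$. ∎

### 7.3 Proof of Theorem 7.3

It suffices to treat one requested array. The lower bound applies to each request separately, and the schedules can be concatenated.

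*Upper bound.* Take a plan and execute its groups from the bottom of the tree upward. For a group $g$ with shape $U$, tile space by half-open translates of $\mathcal B(U)$. Since $U_t\subseteq C_t$, Lemma 7.4 places all the tiles that meet $\Omega$ in a box of volume $O(|\Omega|)$. So there are $O(|\Omega|/|U|)$ of them. Assign each term of the top node to one tile that contains a point of $\Omega$ selecting that term.

Enlarge the part of each tile that lies in $\Omega$ by letting the coordinates in $J(g)$ take all their values. Since $C^{J(g)}_t\subseteq U_t$, the enlarged set lies in a translate of $O(1)\cdot\mathcal B(U)$. Apply Lemma 7.4 with $U'_t=\alpha_v(U_t)$. The image of the enlarged set under $\alpha_v$ lies in a rectangular box with sides at least $1$ and volume $O(\|\alpha_v\|_U)$. It therefore contains $O(\|\alpha_v\|_U)$ integer points.

For each tile, load these entries for all the boundary nodes that $g$ reads. If the top node is stored, also load its current partial sums. This occupies $O(S)$ words. Evaluate each assigned term by direct recursion through the group, using $O(1)$ further words, and add it to its partial sum when the top node is stored. All the boundary entries needed are present, so there are no other loads. The total is a constant times the cost of the plan.

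*Lower bound.* Take a schedule with $Q$ loads that ends with an empty cache. An *event* is a load, or the first creation of a word that is loaded later. There are at most $2Q$ events. Cut the schedule into segments of $S$ events each, the last possibly having fewer.

An entry is *exposed* in a segment if one of its words is in the cache at either end of the segment, or takes part in one of its events. At most $3S$ entries are exposed in a segment. There are at most $6Q$ pairs made of a segment and an entry exposed in it.

For $X\in\Omega$, define times $\tau_v(X)$ from the root downward. At the root, take the time when the requested entry is first completed. For a non-input child $u$ of $v$, trace the word used at time $\tau_v(X)$ back through additions, following each load back to the first creation of the loaded word. This leads to one evaluation of the term that $X$ selects at $u$, and $\tau_u(X)$ is its time. Thus $\tau_u$ depends only on the loops of $u$ and of its ancestors.

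Say that $u$ is *stored for $X$* if $\alpha_u(X)$ is exposed in the segment of $\tau_v(X)$. Three facts follow.

1. If $u$ is not stored for $X$, then $\tau_u(X)$ and $\tau_v(X)$ lie in the same segment.
2. If $u$ is stored for $X$, then $\alpha_u(X)$ is also exposed in the segment of $\tau_u(X)$. Indeed, either the two segments coincide, or the traced contribution leaves the earlier one in the cache or through an event.
3. An input is exposed in every segment that reads it.

Let the tree have $p$ nodes, and put $\lambda=p\log2$. On some set $E$ with $|E|\ge e^{-\lambda}|\Omega|$, the set of stored nodes is constant. Use it as the stored set of a plan, and let $X$ be uniform on $E$.

For a group $g$, let $Z$ be the segment containing the time of its top node. It does not depend on the loops in $J(g)$. By the three facts, $\alpha_v(X)$ is exposed in segment $Z$ for every $v\in\partial g$. Hence
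$$H(\alpha_vX\mid Z)\le\log 3S,\qquad H(\alpha_vX,Z)\le\log 6Q .$$
Lemma 7.5 gives a shape $U$ with $\|\alpha_v\|_U\le3e^{D\lambda}S$. Since $Z$ is a function of $X$,
$$\frac{|\Omega|}{|U|}\,\|\alpha_v\|_U\le e^{D\lambda}\,|\Omega|\,e^{H(\alpha_vX,Z)-H(X)}\le6e^{(D+1)\lambda}Q .$$
Summing over the groups and their boundary nodes gives $\Phi(cS)\le cQ$.

*Computability.* For a shape, put $V_j=\operatorname{span}(u_1,\dots,u_j)$ and $x_j=\log\ell_j$. Its *type* records the numbers $\dim\alpha_v(V_j)$, which vectors $e_i$ lie in $V_j$, and which coordinates vanish on $V_j$. There are finitely many candidate types. Whether one occurs is a first-order statement over the reals, so it is decidable [13].

For a fixed type, all the conditions are linear in $x_1\ge\dots\ge x_D\ge0$.

- We have $\log|U|=\sum_jx_j$ and $\log\|\alpha_v\|_U=\sum_jx_j\big(\dim\alpha_v(V_j)-\dim\alpha_v(V_{j-1})\big)$.
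- The inclusions $U_t\subseteq C_t$ say that $x_j\le\log N_i$ whenever coordinate $i$ does not vanish on $V_j$.
- The inclusions $C^J_t\subseteq U_t$ say that $x_j\ge\log N_i$ for $i\in J$, where $j$ is least with $e_i\in V_j$.

Replace the sums in $\Phi$ by maxima, which loses a constant factor. Unless $\Phi$ is identically zero, its logarithm becomes the minimum of finitely many rational linear programs with parameters $\log N_i$ and $\log S$. Fourier–Motzkin elimination gives the formula. ∎

**Example.** Recomputation matters on ordinary kernels too. The PolyBench kernel `3mm` computes $(AB)(CD)$. Let $A,C$ be $N\times r$ and let $B,D$ be $r\times N$, with $r=o(\sqrt S)$ and $S=o(N)$. Without recomputation, $\Omega(N^3/\sqrt S)$ loads are needed [1].

With recomputation, keep a square result block of side $\Theta(\sqrt S)$ in the cache, along with the matching rows of $A$ and columns of $D$. Stream $B$ and $C$ past it, recomputing the entries of $AB$ and $CD$ as needed. This takes $O(N^3r/S)$ loads, and the extra arithmetic is a fraction $O(r/\sqrt S)$ of the total.

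## 8 Related Work

Hong and Kung [4] introduced the pebble game and the partitioning argument. Elango et al. developed the wavefront argument [14], which the lower bounds in Secs. 4.2 and 5 follow, and a static analysis of affine programs [15]. IOLB [1], the analysis of Kwasniewski et al. [2] and the hourglass bounds [3] produce parametric bounds with constants. These works establish tightness for particular kernels or patterns.

Several undecidability results are known for the polyhedral model. They concern the computability of recurrence equations [16], transitive closure [17] and program equivalence [18]. Zhu et al. [19] prove NP- and #P-hardness for the reuse intervals of a fixed execution order. Our results differ in two ways:

1. They describe the possible optima over all schedules, in both directions.
2. Corollary 6.3 holds for programs whose parallel schedule and transitive closure are trivial.

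The encodings we use have earlier sources. Lemma 3.4 combines counter machines [7] with reversible simulation [5, 6]. Writing a Turing machine as a piecewise affine map is due to Moore [20]. Reading an invariant from the runs of a machine on all tapes is an idea of Grabowski [21]. Theorem 5.1 is in the spirit of the characterization of entropies by Hochman and Meyerovitch [22].

On the positive side, Christ et al. [23] and Demmel and Rusciano [24] give matching bounds for one affine loop nest without dependences, when the loop bounds are large. The latter also build tiles from flags of subspaces. Dinh and Demmel [25] allow arbitrary bounds when the subscripts are loop indices. Saha and Ye [26] settle attention, and their distinction between summation trees that do and do not cross a segment boundary anticipates our exposed entries. Dinh et al. [27] treat the segment as a random variable in entropy bounds. Mappers such as [28] find the best fused schedule within a prescribed search space. Theorem 7.3 covers several statements, arbitrary affine subscripts and all sizes, and compares against all schedules of the model.

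## 9 Conclusion

Up to a constant number of cache words, one-parameter affine programs have exactly the reload complexities of uniform CDAGs. Their exponents and scaling constants need not be computable, so no automatic analysis can find the optimal exponent for every affine program. Without recomputation this remains true for fully parallel two-stage programs. With recomputation, feed-forward programs have computable bounds that are tight up to constant factors in loads and cache size.

We have not implemented the procedure of Sec. 7. Its constants depend on the unfolded tree and can be very large, and making it practical remains open. It also remains open whether Theorem 5.1 holds with recomputation.
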